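# A Short Proof of the Projection Theorem for Structural Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal diagram tells a decision-maker which interventions could be optimal and which are never worth trying. When some variables cannot be manipulated, the main theorem of Lee and Bareinboim (2019) states that the possibly-optimal minimal intervention sets are those of the diagram with these variables projected out. In this paper, we give a short, self-contained proof of the theorem. We compare intervention sets two at a time, through a condition on directed paths to the reward. When the condition holds, the rewards of one set are averages of the rewards of the other. When it fails, a model that only copies and compares bits separates the two sets. Projection merely deletes vertices from the paths, and the theorem follows. The proof never converts one causal model into another, and so it also avoids a step of the original argument that fails for three-way confounding.

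## Introduction

An agent experimenting on a causal system has to choose which variables to set, as well as their values. Causal bandits model this choice by treating each intervention as an arm (Lattimore, Lattimore, and Reid 2016). Lee and Bareinboim (2018) showed that only the *possibly-optimal minimal intervention sets* (POMISs) need to be explored. They characterized these sets through two graphical constructions, the minimal unobserved confounders' territory and its interventional border.

Restricting what can be manipulated changes the answer. Take the front-door graph, $X\to W\to Y$ with $X\leftrightarrow Y$. Its POMISs are $\emptyset$ and $\{W\}$, but $\{X\}$ becomes a POMIS once $W$ is out of reach. Lee and Bareinboim (2019, Thm. 4) handle all such restrictions at once: it suffices to take the latent projection (Verma and Pearl 1990) that removes the non-manipulable variables. This result is used in recent algorithms (Elahi, Kocaoglu, and Ghasemi 2026) and is revisited by Park and Lee (2026, Sec. 5.1).

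The original proof converts models of the diagram into models of its projection and back, one variable at a time. The return trip needs a case analysis to redistribute the exogenous variables. It also assumes that each of them enters at most two mechanisms, which, as we explain after our proof, does lose generality. One can complete that argument by invoking the 2018 characterization, whose witnessing models need only pairwise confounders. The theorem then rests on both conversions and on the whole proof of that characterization.

We use none of these ingredients. Our contributions are the following:

1. We give a path condition, *covering*, that holds exactly when one intervention set is at least as good as another in every model.
2. We observe that projection leaves covering unchanged, which proves the theorem directly from the definitions.

Several ideas come from earlier work. Our averaging step is the reasoning behind Rule 2 of the *do*-calculus (Pearl 1995), and Lee and Bareinboim (2018) likewise prove dominance by averaging. They also devote separate bits to separate confounders and let the reward check them, using parities. The gadget that copies a coin along a path and tests for equality appears in Elahi, Ghasemi, and Kocaoglu (2026). Letting a variable forward its inputs is from Lee and Bareinboim (2019). The preservation of paths under projection is classical, and Park and Lee (2026) use it in this setting. Simoes et al. (2025) study a related pairwise ordering for conditional interventions.

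## Preliminaries

Capital letters denote variables, lower case letters their values, and bold letters sets. A causal diagram $\mathcal G$ is a graph on a finite set $\mathbf V$ with directed and bidirected edges and no directed cycle. We write $pa(\mathbf A)$ for the set of parents of members of $\mathbf A$. A directed path may consist of a single vertex. It *meets* a set if one of its vertices, endpoints included, is in the set, and it *avoids* the set otherwise. By acyclicity, directed paths joined end to end form a directed path.

**Definition 1 (SCM; Pearl 2000).** A structural causal model *conforming to* $\mathcal G$ consists of independent exogenous variables $\mathbf U$ and, for each $V\in\mathbf V$, a domain and a mechanism $V\leftarrow f_V(pa(V),\mathbf U^V)$ with $\mathbf U^V\subseteq\mathbf U$. Distinct variables may share an exogenous input only if a bidirected edge joins them.

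As in Lee and Bareinboim (2019), the domains belong to the model and are not fixed by the diagram. Writing $\mathbf U^{\mathbf A}=\bigcup_{V\in\mathbf A}\mathbf U^V$, the only property of the exogenous variables that we use is:

> **(I)** If $\mathbf A$ and $\mathbf R$ are disjoint and no bidirected edge joins them, then $\mathbf U^{\mathbf A}$ and $\mathbf U^{\mathbf R}$ are independent.

Fix a reward variable $Y\in\mathbf V$. An *intervention set* is a subset $\mathbf X\subseteq\mathbf V\setminus\{Y\}$, and the arm $do(\mathbf x)$ replaces the mechanisms of $\mathbf X$ by the constants $\mathbf x$. Rewards are assumed integrable. We write $\mu_{\mathbf x}=\mathbb E[Y\mid do(\mathbf x)]$ and $\mu_{\mathbf x^*}=\max_{\mathbf x}\mu_{\mathbf x}$, read as a supremum if the maximum is not attained.

## POMISs under Non-manipulability

Let $\mathbf N\subseteq\mathbf V\setminus\{Y\}$ be the set of non-manipulable variables. We recall the objects in the theorem.

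**Definition 2 (MIS and POMIS).** An intervention set $\mathbf X$ disjoint from $\mathbf N$ is a *minimal intervention set* (MIS) unless some $\mathbf Z\subsetneq\mathbf X$ satisfies $\mu_{\mathbf z}=\mu_{\mathbf x}$ in every conforming SCM whenever $\mathbf z$ is the restriction of $\mathbf x$. An MIS $\mathbf X$ is a *POMIS* if, in some conforming SCM, $\mu_{\mathbf x^*}>\mu_{\mathbf z^*}$ for every other MIS $\mathbf Z$.

The family of POMISs is denoted by $\mathbb P^{\mathbf N}_{\mathcal G,Y}$, without the superscript when $\mathbf N=\emptyset$. Call a directed path *hidden* if all its vertices except the last are in $\mathbf N$.

**Definition 3 (Projection).** The projection $\mathcal H$ of $\mathcal G$ has vertex set $\mathbf V\setminus\mathbf N$. For distinct vertices $V$ and $W$, it contains

1. $V\to W$ if $\mathcal G$ has a directed path from $V$ to $W$ whose interior lies in $\mathbf N$;
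2. $V\leftrightarrow W$ if $\mathcal G$ has hidden paths to $V$ and to $W$ whose first vertices are equal or joined by a bidirected edge.[^1]

### Characterizing Dominance with Paths

A *route* is a directed path ending at $Y$. A *fork* is a pair of routes, possibly overlapping, whose first vertices are equal or joined by a bidirected edge.

**Definition 4 (Covering).** For intervention sets $\mathbf X$ and $\mathbf Z$, we say that $\mathbf Z$ *covers* $\mathbf X$ if

- **(C1)** every route that meets $\mathbf X$ also meets $\mathbf Z$; and
- **(C2)** whenever both routes of a fork avoid $\mathbf X$, either both meet $\mathbf Z$ or neither does.

In the front-door graph, the only fork with two different routes consists of $X\to W\to Y$ and the one-vertex route $Y$. Hence $\{W\}$ covers $\{X\}$, whereas neither set covers $\emptyset$. The next two propositions show that covering is exactly dominance.

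**Proposition 1.** *If $\mathbf Z$ covers $\mathbf X$, then $\mu_{\mathbf x^*}\le\mu_{\mathbf z^*}$ in every conforming SCM. If also $\mathbf Z\subseteq\mathbf X$, then $\mu_{\mathbf x}=\mu_{\mathbf z}$ whenever $\mathbf z$ is the restriction of $\mathbf x$.*

*Proof.* Let $\mathbf R$ be the set of vertices on routes avoiding $\mathbf Z$, and let $\mathbf B=pa(\mathbf R)\setminus\mathbf R$. Then $Y\in\mathbf R$, and $\mathbf B\subseteq\mathbf Z$ because a parent outside $\mathbf Z$ would extend such a route. By (C1), $\mathbf R$ is disjoint from $\mathbf X$ as well as from $\mathbf Z$. Composing the mechanisms of $\mathbf R$ therefore gives $Y=g(\mathbf B,\mathbf U^{\mathbf R})$, with the same $g$ under every $do(\mathbf x)$ and every $do(\mathbf z)$. In particular, $h(\mathbf b):=\mathbb E[g(\mathbf b,\mathbf U^{\mathbf R})]$ equals $\mu_{\mathbf z}$ for any $\mathbf z$ extending $\mathbf b$.

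Under $do(\mathbf x)$, the value of $\mathbf B$ is a function of $\mathbf U^{\mathbf A}$, where $\mathbf A$ is the set of vertices with a directed path to $\mathbf B$ that avoids $\mathbf X$. Continuing this path through $\mathbf R$, each vertex of $\mathbf A$ starts a route that avoids $\mathbf X$ and meets $\mathbf Z$. Each vertex of $\mathbf R$ starts a route that avoids both. By (C2), two such routes never form a fork, so $\mathbf A$ and $\mathbf R$ are disjoint and no bidirected edge joins them. By (I), $\mathbf B$ is independent of $\mathbf U^{\mathbf R}$ under $do(\mathbf x)$, whence

$$\mu_{\mathbf x}=\mathbb E[h(\mathbf B)\mid do(\mathbf x)]\le\mu_{\mathbf z^*}.$$

If $\mathbf Z\subseteq\mathbf X$, then $\mathbf x$ fixes $\mathbf B$ and the middle term is $\mu_{\mathbf z}$. □

**Proposition 2.** *For every intervention set $\mathbf X$, there are a conforming SCM and a value $\mathbf x$ such that $\mu_{\mathbf x}=1$, while $\mu_{\mathbf z^*}\le 1/2$ for every $\mathbf Z$ that does not cover $\mathbf X$.*

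*Proof.* Make each member of $\mathbf X$ a bit whose mechanism is the constant $0$, and let $\mathbf x$ set them all to $1$. We send one-bit messages to $Y$.

- Along each route that meets $\mathbf X$ in exactly its first vertex, send the value of that vertex.
- For each fork whose routes avoid $\mathbf X$, toss a new fair coin and send it along both routes. The coin is an exogenous input of their first vertices, as the definition of a fork permits.

Each variable outside $\mathbf X\cup\{Y\}$ is a vector with one bit for each message whose route contains it, and is constant if there is none. It copies that bit from the preceding vertex of the route, or from the coin if it starts the route. The reward reads its messages in the same way. It equals $1$ if every message of the first kind is $1$ and the two messages of every fork agree, and it equals $0$ otherwise.[^2]

Under $do(\mathbf x)$ all checks succeed, so $\mu_{\mathbf x}=1$. Under $do(\mathbf z)$, a message arrives intact if its route avoids $\mathbf Z$, and arrives as a constant otherwise. If (C1) fails, some route meets $\mathbf X$ and avoids $\mathbf Z$. Its part from the last vertex in $\mathbf X$ onward delivers $0$, so $\mu_{\mathbf z}=0$. If (C2) fails, some check compares a fair coin with a constant, so $\mu_{\mathbf z}\le1/2$. □

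For $\mathbf X=\emptyset$ in the front-door graph, the essential part of this model is $X\leftarrow U$, $W\leftarrow X$, $Y\leftarrow\mathbb 1[W=U]$. Leaving the system alone earns $1$, and every other arm earns $1/2$.

### Projecting Out Non-manipulable Variables

**Proposition 3.** *Let $\mathcal H$ be the projection of $\mathcal G$ onto $\mathbf V\setminus\mathbf N$. Among intervention sets disjoint from $\mathbf N$, covering is the same relation in $\mathcal G$ and in $\mathcal H$.*

*Proof.* Deleting the vertices in $\mathbf N$ turns a route of $\mathcal G$ into a route of $\mathcal H$. Every route of $\mathcal H$ arises this way, since each of its edges expands into a directed path with interior in $\mathbf N$.

The same holds for forks. In a fork of $\mathcal G$, each route reaches its first vertex outside $\mathbf N$ by a hidden path, so those two vertices are equal or joined by a bidirected edge of $\mathcal H$. Conversely, given a fork of $\mathcal H$, expand its two routes and, if their first vertices differ, prepend the two hidden paths from Definition 3. The result is a fork of $\mathcal G$.

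Deletion does not affect whether a route meets a set disjoint from $\mathbf N$. Thus (C1) and (C2) say the same thing in both diagrams. □

**Theorem 4 (Lee and Bareinboim 2019).** *For every causal diagram $\mathcal G$, reward $Y$, and non-manipulable set $\mathbf N\subseteq\mathbf V\setminus\{Y\}$, the projection $\mathcal H$ of $\mathcal G$ onto $\mathbf V\setminus\mathbf N$ satisfies*

$$\mathbb P^{\mathbf N}_{\mathcal G,Y}=\mathbb P_{\mathcal H,Y}.$$

*Proof.* In any diagram, and for any set of non-manipulable variables:

- an intervention set of manipulable variables is an MIS if and only if no proper subset covers it;
- an MIS is a POMIS if and only if no other MIS covers it.

In both statements, "only if" is Prop. 1 and "if" is Prop. 2. The instances $\langle\mathcal G,Y,\mathbf N\rangle$ and $\langle\mathcal H,Y,\emptyset\rangle$ allow the same intervention sets, and by Prop. 3 they have the same covering relation. They therefore have the same MISs and the same POMISs. □

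## Comparing with Model Conversion

The proof is now complete. We close by explaining why we compared rewards instead of streamlining the original conversions. Those conversions assert that $\mathcal G$ and $\mathcal H$ generate the same distributions over $\mathbf V\setminus\mathbf N$. This fails because of a known obstruction (Fritz 2012; Evans 2016).

Let $\mathcal G$ have variables $A,B,Y$ and non-manipulable variables $N_{AB},N_{AY},N_{BY}$. Each of the latter points to the two variables in its subscript, and there are no other edges. Then $\mathcal H$ is a bidirected triangle, and the model in which $A$, $B$, and $Y$ all equal one fair coin conforms to it. In any model of $\mathcal G$, however, $A$ and $B$ are independent given $N_{AB}$. If they are equal, then $A$ is almost surely a function of $N_{AB}$, and hence independent of $Y$. So this model of $\mathcal H$ has no counterpart in $\mathcal G$, contrary to Prop. 3 of Lee and Bareinboim (2019).

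Allowing only pairwise confounders moves the problem to their Prop. 2. A single non-manipulable parent of $A$, $B$, and $Y$ can make all three equal to one coin. The projection is again the triangle, and the argument just given shows that pairwise confounders cannot reproduce this distribution.

Our proof works under either convention. Our Prop. 1 uses only (I), and each coin in our Prop. 2 enters at most two mechanisms. Theorem 4 thus holds whether confounders are pairwise, shared among many variables, or correlated subject to (I). Since the separating model is finite, the theorem also holds whether or not domains are required to be finite.

## Conclusions

We proved the projection theorem for POMISs from one averaging argument, one copy-and-compare model, and the definition of projection. The proof needs no induction over the non-manipulable variables, no reassignment of confounders, and no prior characterization of MISs or POMISs. It also shows why the theorem is true. Projection can change which distributions a diagram generates, but it preserves routes and forks, and these alone determine which intervention sets can be optimal.

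[^1]: This is the usual latent projection, since two hidden paths that intersect can be cut at their last common vertex. Equal first vertices correspond to a common cause in $\mathbf N$, as in the example $C\leftarrow A\to Y$ of Lee and Bareinboim (2019, Fig. 4a).

[^2]: As usual, a mechanism may ignore some of its arguments. To make every edge active instead, add a coin for each bidirected edge, give each variable other than $Y$ an extra bit holding the parity of all its input bits, and add a quarter of the corresponding parity to $Y$, whose value then encodes two bits. This gives $\mu_{\mathbf x}\ge1$ and $\mu_{\mathbf z^*}\le3/4$, which serves equally well.
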